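\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\textbf{Every Structured Sparsity Regularizer is Nearly Euclidean or Contains a Lasso}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask in what ways a regularizer formed by infimum convolution of $m$ Euclidean penalties can differ from ridge regression. Up to a logarithm there is only one. If the best convex combination of the $m$ underlying kernels loses a factor $\rho$, then the regularizer contains an almost isometric copy of the Lasso whose dimension is of order $\rho/\ln(em/\rho)$, and this order is optimal. The operators may have infinite rank and need not commute, and for countable families a second moment takes the place of $m$. As a consequence, the logarithm in the generalization bound of Maurer and Pontil is necessary for every family in which $\rho$ is a power of $m$, and no kernel improves on the best convex combination by more than a logarithmic factor.
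\end{abstract}

\section{Introduction}

Maurer and Pontil \cite{MP} give one generalization bound for a class of regularizers ranging from ridge regression to overlapping groups and multiple kernel learning. The bound pays a logarithm of the number of components. For the Lasso this price buys an exponential saving over any single kernel. Can some other regularizer in the class obtain a large saving by a different mechanism, perhaps without paying the logarithm? We show that it cannot. Whenever there is a saving, the regularizer contains a Lasso large enough to account for it, up to a logarithmic factor.

\bigskip

Let $H\neq\{0\}$ be a real separable Hilbert space and $\M$ an at most countable, uniformly bounded set of symmetric operators on $H$ whose kernels intersect only in $0$. The regularizer of \cite{MP} and its dual norm are
\[
\|\beta\|_{\M}=\inf\Big\{\sum_{M\in\M}\|v_M\| : \sum_{M\in\M}Mv_M=\beta\Big\},
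\qquad
\|x\|_*=\sup_{M\in\M}\|Mx\|.
\]
With independent uniform signs $\sigma_i$, the largest Rademacher complexity on $n$ normalized data points is
\[
\mathcal{R}_n^*=\sup_{\|x_1\|_*,\dots,\|x_n\|_*\le1}\ \frac2n\,\E\sup_{\|\beta\|_{\M}\le1}\sum_{i=1}^n\sigma_i\ip{\beta}{x_i}.
\]
For $|\M|=m$ it is shown in \cite{MP} that
\begin{equation}\label{eq:MP}
\mathcal{R}_n^*\le\frac{2^{3/2}}{\sqrt n}\big(2+\sqrt{\ln m}\big).
\end{equation}
A similar bound holds in expectation for countable $\M$, with the second moment $\E\sum_M\|MX\|^2$ of the data in place of $m$.

An \emph{atom} is a vector $Mv$ with $M\in\M$ and $\|v\|\le1$. We say that atoms $a_1,\dots,a_k$ form an \emph{$\eps$-Lasso of dimension $k$} if for every $y\in[-1,1]^k$ there is $x\in H$ with
\[
\|x\|_*\le1\quad\text{and}\quad\ip{a_i}{x}=(1-\eps)y_i,\quad i=1,\dots,k.
\]
In this case, for all $t\in\R^k$,
\begin{equation}\label{eq:l1}
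(1-\eps)\|t\|_1\le\Big\|\sum_{i=1}^kt_ia_i\Big\|_{\M}\le\|t\|_1,
\end{equation}
and every Lasso problem with $k$ bounded features occurs, scaled by $1-\eps$, inside the learning problem defined by $\M$. Let $k_\eps(\M)$ be the supremum of these dimensions. It is always at least $1$.

For a random vector $X$ in $H$ with $0<\E\sum_M\|MX\|^2<\infty$ define
\[
\rho(X)=\frac{\E\|X\|_*^2}{\sup_M\E\|MX\|^2},
\qquad
\Delta(X)=\frac{\E\sum_M\|MX\|^2}{\E\|X\|_*^2}.
\]
Both numbers are at least $1$. The second measures how many operators a typical data point activates. Our main result, proved in Section \ref{sec:main}, shows that a large value of the first forces the presence of a Lasso. Throughout, $c$ and $C$ denote positive universal constants which may change from line to line.

\begin{theorem}\label{thm:main}
For every $\M$, every $X$ as above and $0<\eps\le1/2$,
\[
k_\eps(\M)\ge c\,\eps^4\,\frac{\rho(X)}{\ln(e\Delta(X))}.
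\]
\end{theorem}

Neither the dimension of $H$ nor the ranks of the operators appear. The quantities which do appear are those of \cite[Theorem 2]{MP}. If $X$ is drawn uniformly from a sample, then $\sqrt{\rho(X)}$ is the ratio of the leading factors of the two bounds given there, and $\rho(X)\Delta(X)$ is the argument of the logarithm in the first.

For $|\M|=m<\infty$ the supremum of $\rho(X)$ is the value of a semidefinite program (Lemma \ref{lem:dual}):
\begin{equation}\label{eq:rho}
\rho(\M)=\min\Big\{\sum_Mw_M : w_M\ge0,\ \sum_Mw_MM^2\succeq N^2\text{ for all }N\in\M\Big\}\in[1,m].
\end{equation}
This is the factor lost in the squared norm when the regularizer is replaced by ridge regression with the best convex combination of the kernels $\ip{Mx}{Mx'}$.

One might hope to do better with another kernel, or by tolerating an error $\eta$. Let $\Gamma_\eta$ be the infimum of the numbers $B^2$ with the following property. There is a map $\psi$, not necessarily linear, from $\{\|x\|_*\le1\}$ to the unit ball of a Hilbert space, and there are vectors $z_\beta$ of norm at most $B$, such that
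\[
|\ip{z_\beta}{\psi(x)}-\ip{\beta}{x}|\le\eta
\quad\text{whenever }\|\beta\|_{\M}\le1,\ \|x\|_*\le1.
\]
Thus $\Gamma_\eta$ plays the role of $\ln m$ in the standard guarantee for the best single kernel.

\begin{corollary}\label{cor:kernel}
Let $|\M|=m$, $\rho=\rho(\M)$, $0<\eps\le1/2$ and $0\le\eta<1$. Then
\[
\frac{c\,\eps^4\rho}{\ln(em/\rho)}\le k_\eps(\M)\le4\Gamma_0
\qquad\text{and}\qquad
\frac{c\,(1-\eta)^6\rho}{\ln(em/\rho)}\le\Gamma_\eta\le\rho .
\]
\end{corollary}

The dimension of the largest Lasso, the cost of the best kernel and the cost of the best convex combination therefore agree up to one logarithm. Section \ref{sec:nets} shows that this logarithm cannot be reduced. We also obtain a converse to \eqref{eq:MP} which is valid for each individual family.

\begin{corollary}\label{cor:converse}
Let $|\M|=m$. Then for every $n$
\[
\mathcal{R}_n^*\ge c\min\Bigg\{1,\sqrt{\frac1n\ln\Big(e+\frac{\rho(\M)}{\ln(em)}\Big)}\Bigg\}.
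\]
\end{corollary}

If $\rho(\M)\ge m^\alpha$ and $n\ge\ln m$, then \eqref{eq:MP} is sharp for $\M$ up to a factor depending only on $\alpha>0$. At the other extreme, if $\mathcal{R}_n^*\le L/\sqrt n$ for all $n$, then $\rho(\M)\le e^{CL^2}\ln(em)$. A regularizer which escapes the logarithm can thus be replaced by a single kernel whose guarantee is of the same order as \eqref{eq:MP}.

\bigskip

The tightness of \eqref{eq:MP} was previously observed for particular families \cite{CMR,MP}, and \cite{MPR} refines the upper bound. For linear $\psi$ and $\eta=0$, the inequality $\rho\le C\,\Gamma_0\ln(em)$ follows by duality from the work of Nemirovski, Roos and Terlaky \cite{NRT}, which does not produce a Lasso.

The closest results belong to Banach space theory. A $d$-dimensional space whose distance from Euclidean space has the extremal order $\sqrt d$ contains $\ell_1^k$ with $k\to\infty$ \cite{MW}, and for subspaces of $L_1$ one can take $k$ proportional to $d$ at constant distortion \cite{JS}. If all operators have rank one, then $\rho(\M)=d=\dim H$. In this case Maurey's empirical method \cite{Pisier}, a volume comparison and Elton's theorem \cite{Elton} give a copy of $\ell_1^k$ with $k\ge cd/\ln(em/d)$ and a large constant distortion, and we regard this as known. Reducing the distortion to $1+\eps$ by James's blocking argument \cite{James} shrinks $k$ to $k^{c\eps}$. The recent solution of Pisier's dichotomy problem \cite{Dich}, which also concerns rank one, finds an almost isometric $\ell_\infty^k$ in the dual space, with $k\to\infty$ as $d/\ln m\to\infty$. This is a stronger structure than ours, but its dimension can be limited to order $\sqrt d$ even when $m=2d$ \cite{FJ}.

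Theorem \ref{thm:main} allows arbitrary ranks and attains the optimal order of $k$ at every fixed distortion. The second feature appears to be new even for rank one.

\bigskip
Section \ref{sec:examples} works through examples and Section \ref{sec:proofs} contains the proofs. Section \ref{sec:type} treats non-Euclidean components, and Section \ref{sec:conclusion} lists some open questions.

\section{Examples}\label{sec:examples}

\subsection{Ridge Regression and the Group Lasso}

For $\M=\{I\}$ we have $\rho(\M)=1$ and $k_\eps(\M)\le4$. If $\M$ consists of $m$ nonzero projections with mutually orthogonal ranges, then $\rho(\M)=m$, and one unit vector from each range gives a Lasso of dimension $m$. In both cases the logarithm in Corollary \ref{cor:kernel} equals $1$.

\subsection{Overlapping Groups}

Let $\M$ consist of the coordinate projections onto $m$ groups which cover $\{1,\dots,d\}$, as in \cite{JOV}. The constraint in \eqref{eq:rho} says that the groups containing any given coordinate have total weight at least $1$, so $\rho(\M)$ is the fractional covering number. For groups of size at most $s$ it is at least $d/s$. Hence \eqref{eq:MP} has the correct order whenever $m$ is polynomial in $d$ and $s\le d^{1-\alpha}$, whatever the pattern of overlaps.

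\subsection{Finite Dictionaries}

Let $a_1,\dots,a_m$ be nonzero vectors spanning $\R^d$ and let $M_j=a_ja_j^\top/\|a_j\|$. Then
\[
\|\beta\|_{\M}=\min\Big\{\|t\|_1:\sum_jt_ja_j=\beta\Big\}
\]
is the basis pursuit objective. With $A=\sum_jw_ja_ja_j^\top$, the constraint in \eqref{eq:rho} reads $a_j^\top A^{-1}a_j\le1$ for all $j$. It implies $d=\sum_jw_ja_j^\top A^{-1}a_j\le\sum_jw_j$, and equality is attained by the Kiefer--Wolfowitz theorem \cite{KW}. So $\rho(\M)=d$. Here our method gives a better dependence on $\eps$.

\begin{theorem}\label{thm:dict}
For every such dictionary and $0<\eps\le1/2$ there is a set $I$ of at least $c\,\eps d/\ln(em/(\eps d))$ indices such that $\|\sum_{j\in I}t_ja_j\|_{\M}\ge(1-\eps)\|t\|_1$ for all $t\in\R^I$.
\end{theorem}

For $m\ge2d$, the order $d/\ln(em/d)$ is the sparsity up to which basis pursuit is exact on all supports for the best dictionaries \cite{LN}. Theorem \ref{thm:dict} says that every dictionary, however coherent, has some support of this order on which the objective value is almost exact.

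\subsection{Discretized Groups}\label{sec:nets}

Let $H=(\R^s)^b$. In each of the $b$ blocks take a $1/2$-net of the unit sphere with at most $5^s$ points, and let $\M$ be the family defined by the resulting dictionary. Then $\rho=\rho(\M)=bs$ and $\ln(em/\rho)\le3s$.

If $\|x\|_*\le1$, every block of $x$ has norm at most $2$, so $\|x\|\le2\sqrt b$. Since $\|\beta\|\le\|\beta\|_{\M}$, the map $\psi(x)=x/(2\sqrt b)$ shows that $\Gamma_0\le4b$. Therefore
\[
k_\eps(\M)\le4\Gamma_0\le\frac{48\rho}{\ln(em/\rho)}.
\]
As $b$ and $s$ are arbitrary, Theorem \ref{thm:main}, Theorem \ref{thm:dict} and both lower bounds in Corollary \ref{cor:kernel} are optimal up to constants for fixed $\eps$ and $\eta$. For $b=1$ we have $\rho=s$ and $\mathcal{R}_n^*\le4/\sqrt n$, so the denominator in Corollary \ref{cor:converse} is needed as well.

\subsection{Kernel Learning}

Let $K_j$ be at most countably many kernels on a set $\mathcal{Z}$, with $K=\sum_jK_j$ finite on the diagonal. Let $\phi:\mathcal{Z}\to H$ be a feature map for $K$ whose values span a dense subspace. There are positive contractions $M_j$ with $K_j(z,z')=\ip{M_j\phi(z)}{M_j\phi(z')}$. They typically have infinite rank and do not commute. If $\beta$ is identified with the function $f=\ip{\beta}{\phi(\cdot)}$, then
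\[
\|\beta\|_{\M}=\inf\Big\{\sum_j\|f_j\|_{K_j}:\sum_jf_j=f\Big\}.
\]
For a random input $Z$ with $0<\E K(Z,Z)<\infty$ and $X=\phi(Z)$,
\[
\rho(X)=\frac{\E\sup_jK_j(Z,Z)}{\sup_j\E K_j(Z,Z)},
\qquad
\Delta(X)=\frac{\E K(Z,Z)}{\E\sup_jK_j(Z,Z)}.
\]
For finitely many kernels, $\rho(\M)$ is the least total weight of a combination which dominates each $K_j$ in the positive semidefinite order. Our results provide functions, each in the unit ball of one base kernel, which satisfy \eqref{eq:l1} regardless of how the function spaces overlap. The data $x$ which witness this range over the whole dual ball and need not have the form $\phi(z)$.

\section{Proofs}\label{sec:proofs}

We first show how to extract a Lasso from finitely many linear functionals which satisfy a small ball estimate. We then reduce a general family of operators to this situation.

\subsection{Notation and Auxiliary Results}

The Euclidean norm on $\R^d$ is written $|\cdot|$, and $\xi$ is a standard Gaussian vector. We denote by $\gamma$ the law of $\sqrt{32}\,\xi$. The following results are used.

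\begin{itemize}
\item[(a)] (Pr\'ekopa \cite{Prekopa}.) If $\mu$ has a log-concave density, the $U_i$ are compact convex sets and the $\lambda_i>0$ sum to $1$, then $\mu(\sum_i\lambda_iU_i)\ge\prod_i\mu(U_i)^{\lambda_i}$.

\item[(b)] (Royen \cite{Royen}.) Closed symmetric convex sets $U,V$ satisfy $\gamma(U\cap V)\ge\gamma(U)\gamma(V)$.

\item[(c)] (Gaussian concentration, see \cite{LT}.) If $F$ has Lipschitz constant $\lambda$, then $\Pr\{F(\xi)>\E F(\xi)+\lambda\sqrt{2r}\}\le e^{-r}$.

\item[(d)] (Sudakov's inequality, see \cite{LT}.) There is a universal $C_1$ such that, for $r\ge1$, every $A\subset\R^d$ with $\E\sup_{a\in A}|\ip{a}{\xi}|\le\omega$ contains a $C_1\omega/\sqrt r$-net of at most $e^r$ points.

\item[(e)] (Sauer \cite{Sauer}.) If a subset of $\{-1,1\}^n$ has more than $\sum_{i\le t}\binom ni$ elements, then it realizes all sign patterns on some set of more than $t$ coordinates.
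\end{itemize}

We also use the elementary fact that, for $0<\delta\le1$, any subset of the unit ball of a normed space of dimension at most $r$ contains a $\delta$-net of at most $(3/\delta)^r$ points.

\subsection{Small Ball Probabilities and Cubes}

The next lemma is the core of the argument. As in \cite{MV,RV}, we grow a binary tree by splitting sets along functionals. In those works different nodes may use different functionals, and a counting argument follows. Here log-concavity allows us to use a single functional for an entire level of the tree, with almost no loss of margin.

\begin{lemma}\label{lem:key}
Let $K\subset\R^d$ be a symmetric convex body and $\mu$ a probability measure on $K$ with an even log-concave density. Let $\mathcal{F}$ be a set of at most $N$ linear functionals with $|f|\le1$ on $K$. Suppose that $0<\eps<1$, $0<h\le N$ and
\begin{equation}\label{eq:smallball}
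\mu\Big\{\max_{f\in\mathcal{F}}|f|\le1-\frac{\eps}{80}\Big\}\le e^{-h}.
\end{equation}
Then there are $f_1,\dots,f_k\in\mathcal{F}$ with $k\ge h/(80\ln(8N/h))$ such that the image of $K$ under $(f_1,\dots,f_k)$ contains $(1-\eps)[-1,1]^k$.
\end{lemma}

\begin{proof}
We discard the zero functional, so that every $f$ has a continuous distribution under $\mu$. Put $p=(h/(8N))^2\le1/64$. For a compact convex $U\subset K$ with $\mu(U)>0$ and $f\in\mathcal{F}$, choose $-1\le q_f^-(U)\le q_f^+(U)\le1$ such that
\[
\mu\big(U\cap\{f\le q_f^-(U)\}\big)=\mu\big(U\cap\{f\ge q_f^+(U)\}\big)=p\,\mu(U),
\]
and set $s_f(U)=(q_f^+(U)-q_f^-(U))/2\in[0,1]$.

\emph{Step 1: trimming.} We claim that $U$ has a compact convex subset $U'$ with $\mu(U')\ge e^{-h/2}\mu(U)$ such that, for every $f$, the interval $f(U')$ has length at most $1+s_f(U)$.

Cut $[-1,1]$ at $q_f^-(U)$ and $q_f^+(U)$, and halve the two outer intervals. Each of the five pieces has length at most $\max\{2s_f(U),1\}\le1+s_f(U)$. For $u$ drawn from $\mu$ conditioned on $U$, let $Z_f$ indicate the piece containing $f(u)$. The middle piece has probability $1-2p$, so the entropy of $Z_f$ is at most
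\[
2p\ln\frac{e}{2p}+2p\ln4=2p\ln\frac{2e}{p}\le4\sqrt p .
\]
The tuple $(Z_f)_{f\in\mathcal{F}}$ thus has entropy at most $4N\sqrt p=h/2$, and takes some value with probability at least $e^{-h/2}$. The closure of the corresponding cell is the required set $U'$.

\emph{Step 2: splitting.} Let $n=\lceil h/(4\ln(8N/h))\rceil$, so that $p^i>e^{-h/2}$ for $0\le i<n$. Starting from $K$, we construct compact convex sets $U_\sigma\subset K$ with $\mu(U_\sigma)=p^i$, indexed by $\sigma\in\{-1,1\}^i$, $i\le n$. Given level $i<n$, form the Minkowski average
\[
V=2^{-i-1}\sum_{\sigma\in\{-1,1\}^i}\big(U'_\sigma+(-U'_\sigma)\big).
\]
By (a) and the symmetry of $\mu$ we have $\mu(V)\ge p^ie^{-h/2}>e^{-h}$. By \eqref{eq:smallball} there are $f\in\mathcal{F}$ and $v\in V$ with $|f(v)|>1-\eps/80$. On the other hand, Step 1 gives $|f(v)|\le(1+\E_\sigma s_f(U_\sigma))/2$, where $\E_\sigma$ is the uniform average. Hence
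\[
\E_\sigma s_f(U_\sigma)\ge1-\eps/40 .
\]
Set $f_{i+1}=f$ and
\[
U_{(\sigma,1)}=U_\sigma\cap\{f\ge q_f^+(U_\sigma)\},
\qquad
U_{(\sigma,-1)}=U_\sigma\cap\{f\le q_f^-(U_\sigma)\}.
\]
At the last level pick $u_\sigma\in U_\sigma$ for each $\sigma\in\{-1,1\}^n$. Since the sets are nested,
\begin{equation}\label{eq:average}
\E_\sigma\,\sigma_if_i(u_\sigma)\ge\E_\sigma\, s_{f_i}(U_{(\sigma_1,\dots,\sigma_{i-1})})\ge1-\eps/40,
\qquad i=1,\dots,n.
\end{equation}

\emph{Step 3: from most signs to all signs.} This step follows Elton \cite{Elton}. If $n\le2$, the single functional $f_1$ suffices, by \eqref{eq:average} and symmetry. Let $n\ge3$ and $S_\sigma=\{i:\sigma_if_i(u_\sigma)<1-\eps\}$. The variables $1-\sigma_if_i(u_\sigma)$ are nonnegative, so \eqref{eq:average} gives $\E_\sigma|S_\sigma|\le n/40$. Thus $|S_\sigma|\le n/20$ for at least half of the $\sigma$.

The binary entropy of $1/20$ is less than $0.3$, so $\sum_{i\le n/20}\binom ni\le2^{0.3n}$. Some set $S$ with $|S|\le n/20$ therefore equals $S_\sigma$ for at least $2^{0.7n-1}$ sign vectors. These have at least $2^{0.65n-1}>2^{0.3n}$ distinct restrictions to the complement of $S$. By (e) they realize all sign patterns on a set $I$, disjoint from $S$, with $|I|>n/20$. Consequently
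\[
\max_{u\in K}\sum_{i\in I}t_if_i(u)\ge(1-\eps)\|t\|_1\qquad\text{for all }t\in\R^I.
\]
The image of $K$ under $(f_i)_{i\in I}$ is compact and convex, so it contains $(1-\eps)[-1,1]^I$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dict}]
Let $\mu$ be uniform on $K=\{\|x\|_*\le1\}$ and let $\mathcal{F}$ consist of the functionals $\ip{a_j}{\cdot}$. The left side of \eqref{eq:smallball} equals $(1-\eps/80)^d$. Apply Lemma \ref{lem:key} with $h=\eps d/80$ and $N=m$, and use \eqref{eq:l1}.
\end{proof}

\subsection{Reduction to Finitely Many Atoms}\label{sec:reduction}

Fix $X$ as in Theorem \ref{thm:main} and write $\rho=\rho(X)$, $\Delta=\Delta(X)$. We reweight the underlying probability by $\|X\|_*^2/\E\|X\|_*^2$ and replace $X$ by $X/\|X\|_*$. After this change
\begin{equation}\label{eq:normal}
\|X\|_*=1,\qquad\sup_M\E\|MX\|^2=1/\rho,\qquad\sum_M\E\|MX\|^2=\Delta .
\end{equation}
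Next we enumerate $\M$ and collect consecutive operators into classes, closing a class as soon as its sum of $\E\|MX\|^2$ reaches $1/\rho$. At most $\rho\Delta$ classes are closed, and the remaining operators, if any, form one more class. This gives a partition $\M_1,\dots,\M_g$ such that
\begin{equation}\label{eq:classes}
g\le2\rho\Delta,\qquad\sum_{M\in\M_l}\E\|MX\|^2\le2/\rho\quad\text{for every }l.
\end{equation}

Sampling from $X$ yields a subspace on which each class is small apart from a few directions.

\begin{lemma}\label{lem:sample}
Let $d$ and $r$ be positive integers with $9ge^{-r/2}\le d\le\rho/192$. There are a linear map $T:\R^d\to H$ and orthogonal projections $\Pi_1,\dots,\Pi_g$ on $\R^d$, with kernels of dimension at most $r$, such that
\begin{itemize}
\item[\emph{(i)}] $|u|\le4\sqrt d\,\|Tu\|_*$ for all $u\in\R^d$;
\item[\emph{(ii)}] $\E\sup_{M\in\M_l}\|MT\Pi_l\xi\|\le\sqrt{32d/\rho}$ for every $l$.
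\end{itemize}
\end{lemma}

\begin{proof}
Let $X_1,\dots,X_{4d}$ be independent copies of $X$ and put $Tu=\sum_iu_iX_i$ for $u\in\R^{4d}$. Almost surely $\sum_M\|MX_i\|^2<\infty$, so there is a first $M$ with $\|MX_i\|=1$. Then $b_i=M^2X_i$ is an atom with $\ip{b_i}{X_i}=1$.

Write the matrix $(\ip{b_i}{X_j})_{i,j}$ as $I+G$. Every fixed atom $a$ satisfies $\E\ip{a}{X}^2\le1/\rho$ by \eqref{eq:normal}, so independence gives $\E\|G\|_{HS}^2\le16d^2/\rho$. With probability at least $2/3$ we thus have $\|G\|_{HS}^2\le48d^2/\rho\le d/4$, and then at most $d$ singular values of $G$ exceed $1/2$. On a subspace $W_0$ of codimension at most $d$ it follows that
\begin{equation}\label{eq:lower}
|u|/2\le|(I+G)u|=\Big(\sum_i\ip{b_i}{Tu}^2\Big)^{1/2}\le2\sqrt d\,\|Tu\|_* .
\end{equation}

Let $y_{li}=\sum_{M\in\M_l}\|MX_i\|^2$ and $\tau=32d/\rho$. By \eqref{eq:classes}, $\sum_i\E y_{li}\le\tau/4$. Let $D_l$ be the least number of terms which must be deleted from $\sum_iy_{li}$ to make the sum at most $\tau$. For an integer $t\ge1$ put $Z=\sum_i\min\{1,ty_{li}/\tau\}$. If $Z\le t$, deleting the terms with $y_{li}\ge\tau/t$ shows that $D_l\le t$. Since $e^z\le1+(e-1)z$ on $[0,1]$ and $\E Z\le t/4$,
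\[
\Pr\{D_l>t\}\le e^{-t}\,\E e^Z\le e^{-t+(e-1)t/4}\le e^{-t/2}.
\]
Summing over $t\ge r$ gives $\E(D_l-r)_+\le3e^{-r/2}$. So with probability at least $2/3$ we have $\sum_l(D_l-r)_+\le9ge^{-r/2}\le d$.

Fix a realization for which both events occur. Collecting the excess deletions of all classes in one set $I_0$, we obtain index sets with
\[
|I_0|\le d,\qquad|I_l|\le r,\qquad\sum_{i\notin I_0\cup I_l}y_{li}\le\tau\qquad(l=1,\dots,g).
\]
For these sets
\begin{equation}\label{eq:type}
\E_\xi\sup_{M\in\M_l}\Big\|M\sum_{i\notin I_0\cup I_l}\xi_iX_i\Big\|^2
\le\sum_{M\in\M_l}\ \sum_{i\notin I_0\cup I_l}\|MX_i\|^2\le\tau .
\end{equation}
Choose a $d$-dimensional subspace $W\subset W_0$ whose members vanish on $I_0$, identify it isometrically with $\R^d$, and restrict $T$ to it. Then (i) is \eqref{eq:lower}. Let $\Pi_l$ project onto the subspace $W_l$ of members of $W$ which vanish on $I_l$. A standard Gaussian vector on the coordinates outside $I_0\cup I_l$ is the sum of a standard Gaussian vector on $W_l$ and an independent centered vector. So (ii) follows from \eqref{eq:type} and Jensen's inequality.
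\end{proof}

An operator of high rank cannot be replaced by a few atoms everywhere. The next lemma achieves this on a convex set of large Gaussian measure. For a bounded nonempty $A\subset\R^d$ write $\|u\|_A=\sup_{a\in A}|\ip{a}{u}|$.

\begin{lemma}\label{lem:net}
There is a universal $c_0>0$ with the following property. Let $0<\delta\le1$ and $r\ge1$, let $\Pi$ be an orthogonal projection with kernel of dimension at most $r$, and suppose that $\E\|\Pi\xi\|_A\le c_0\delta$. Then there are $A'\subset A$ with $|A'|\le(9/\delta)^r$ and a closed symmetric convex set $Q$ with $\gamma(Q)\ge1-e^{-r}$ such that
\[
\|u\|_A\le\|u\|_{A'}+5\delta\qquad\text{whenever }u\in Q\text{ and }\|u\|_A\le1.
\]
\end{lemma}

\begin{proof}
By (d), applied to $\Pi A$, there is a map $\pi:A\to A$ with at most $e^r$ values such that $|\Pi(a-\pi(a))|\le C_1c_0\delta/\sqrt r$ for all $a$. Define
\[
F(u)=\sup_{a\in A}|\ip{a-\pi(a)}{u}|\le2\|u\|_A,
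\qquad
Q=\{u:F(\Pi u)\le\delta\}.
\]
We have $\E F(\Pi\xi)\le2c_0\delta$, and $F\circ\Pi$ has Lipschitz constant at most $C_1c_0\delta/\sqrt r$. With $1/c_0=\sqrt{32}\,(2+\sqrt2C_1)$, fact (c) gives $\gamma(Q)\ge1-e^{-r}$.

Let $V$ be the kernel of $\Pi$. Restricted to $V$, the functionals $a-\pi(a)$ lie in the unit ball of the dual of the seminormed space $(V,F)$, which has dimension at most $r$. In each fibre of $\pi$ we can therefore select at most $(3/\delta)^r$ points so that every $a$ in the fibre has a selected $a'$ with $|\ip{a-a'}{v}|\le\delta F(v)$ for all $v\in V$. The selected points form $A'$, and $|A'|\le(3e/\delta)^r$.

Let $u\in Q$ with $\|u\|_A\le1$, and put $v=u-\Pi u$. Then $F(v)\le2+\delta\le3$. As $\pi(a)=\pi(a')$,
\[
|\ip{a-a'}{u}|\le\delta F(v)+2F(\Pi u)\le5\delta. \qedhere
\]
\end{proof}

\subsection{The Main Theorem and its Consequences}\label{sec:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
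We keep the notation of Section \ref{sec:reduction} and set
\[
\delta=\eps/720,\qquad c_1=\min\{c_0^2/32,1/192\},\qquad d=\lfloor c_1\delta^2\rho\rfloor .
\]
If $d=0$, then $\eps^4\rho\le C$ and the claim follows from $k_\eps(\M)\ge1$. Otherwise $d\ge c_1\delta^2\rho/2$. Let $r=\lceil2\ln(18\rho\Delta/(\delta d))\rceil$, so that $9ge^{-r/2}\le\delta d$, and take $T$ and the $\Pi_l$ from Lemma \ref{lem:sample}.

The set $L=\{u:\|Tu\|_*\le1\}$ is a symmetric convex body on which $|u|^2\le16d$. The density of $\gamma$ is proportional to $e^{-|u|^2/64}$, so a change of variables gives, for $0<\theta\le1$,
\begin{equation}\label{eq:shrink}
\gamma(\theta L)\le\theta^de^{(1-\theta^2)d/4}\gamma(L)\le e^{-(1-\theta)d/2}\gamma(L).
\end{equation}

Let $A_l=\{T^*Mv:M\in\M_l,\ \|v\|\le1\}$, so that $\|Tu\|_*=\max_l\|u\|_{A_l}$. By Lemma \ref{lem:sample}(ii) and the choice of $d$, Lemma \ref{lem:net} applies to $A_l$ and $\Pi_l$. It yields sets $A_l'$ and $Q_l$. Put $K=L\cap Q_1\cap\dots\cap Q_g$. By (b),
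\begin{equation}\label{eq:royen}
\gamma(K)\ge(1-e^{-r})^g\gamma(L)\ge\exp(-2ge^{-r})\gamma(L)\ge e^{-\delta d}\gamma(L).
\end{equation}

Let $\mu$ be $\gamma$ conditioned on $K$, and let $\mathcal{F}$ be the set of functionals given by $\bigcup_lA_l'$. Each has the form $u\mapsto\ip{a}{Tu}$ for an atom $a$ and is bounded by $1$ on $K$. Their number is at most $N=2\rho\Delta(9/\delta)^r$. If $u\in K$ and $\max_{f\in\mathcal{F}}|f(u)|\le1-9\delta$, then $u\in(1-4\delta)L$ by Lemma \ref{lem:net}. Since $9\delta=\eps/80$, inequalities \eqref{eq:shrink} and \eqref{eq:royen} give
\[
\mu\Big\{\max_{f\in\mathcal{F}}|f|\le1-\frac{\eps}{80}\Big\}\le\frac{e^{-2\delta d}\gamma(L)}{\gamma(K)}\le e^{-\delta d}.
\]
Now apply Lemma \ref{lem:key} with $h=\delta d\le N$. Because $\|Tu\|_*\le1$ on $K$, the atoms belonging to the resulting functionals form an $\eps$-Lasso. Its dimension is at least $\delta d/(80\ln(8N/h))$.

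Finally, $\rho\Delta/(\delta d)\le2\Delta/(c_1\delta^3)$, so $r\le C\ln(\Delta/\delta)$ and
\[
\ln\frac{8N}{h}=\ln\frac{16\rho\Delta}{\delta d}+r\ln\frac9\delta
\le C\ln^2(1/\delta)\ln(e\Delta)\le\frac{C\ln(e\Delta)}{\delta}.
\]
The dimension is therefore at least $c\,\delta^4\rho/\ln(e\Delta)$.
\end{proof}

\begin{lemma}\label{lem:dual}
For finite $\M$, the supremum of $\rho(X)$ over finitely valued $X$ equals $\rho(\M)$.
\end{lemma}

\begin{proof}
Call the supremum $\rho'$. Nonnegative weights $w$ are feasible in \eqref{eq:rho} exactly when $\|x\|_*^2\le\sum_Mw_M\|Mx\|^2$ for all $x$. Taking expectations gives $\rho'\le\rho(\M)$.

Conversely, every point of the convex hull of $\{(\|Mx\|^2)_{M\in\M}:\|x\|_*=1\}$ has a coordinate which is at least $1/\rho'$. Separating this set from the open $\ell_\infty$-ball of radius $1/\rho'$ gives $\lambda$ with $\|\lambda\|_1=1$ and $\sum_M\lambda_M\|Mx\|^2\ge\|x\|_*^2/\rho'$ for all $x$. The weights $w_M=\rho'|\lambda_M|$ are feasible and sum to $\rho'$.
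\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:kernel}]
We always have $\Delta(X)\le m/\rho(X)$. Theorem \ref{thm:main} and Lemma \ref{lem:dual} thus give the lower bound on $k_\eps(\M)$.

Suppose that $\eps+\eta<1$. Let $a_1,\dots,a_k$ be an $\eps$-Lasso and let $x_\sigma$ be the point corresponding to $y=\sigma\in\{-1,1\}^k$. For $\psi$, $z_\beta$ and $B$ as in the definition of $\Gamma_\eta$,
\[
(1-\eps-\eta)k\le\E_\sigma\Big\langle\sum_i\sigma_iz_{a_i},\psi(x_\sigma)\Big\rangle
\le\E_\sigma\Big\|\sum_i\sigma_iz_{a_i}\Big\|\le B\sqrt k .
\]
Hence $\Gamma_\eta\ge(1-\eps-\eta)^2k_\eps(\M)$. With $\eta=0$ this gives $k_\eps(\M)\le4\Gamma_0$, and with $\eps=(1-\eta)/2$ it gives the lower bound on $\Gamma_\eta$.

For the upper bound take optimal weights in \eqref{eq:rho} and let $\psi(x)=(\sqrt{w_M/\rho}\,Mx)_{M\in\M}$. This map is linear, and $\|\psi(x)\|\le\|x\|_*\le\sqrt\rho\,\|\psi(x)\|$. If $\|\beta\|_{\M}\le1$, the functional $\psi(x)\mapsto\ip{\beta}{x}$ has norm at most $\sqrt\rho$, and the Riesz representation theorem provides $z_\beta$. So $\Gamma_\eta\le\Gamma_0\le\rho$.
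\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:converse}]
Let $k=k_{1/2}(\M)$ and $s=\min\{n,1+\lfloor\log_2k\rfloor\}$. Label $2^{s-1}$ atoms of a $1/2$-Lasso as $a_\theta$, where $\theta\in\{-1,1\}^s$ and $\theta_1=1$. There are points $z_1,\dots,z_s$ with $\|z_j\|_*\le1$ and $\ip{a_\theta}{z_j}=\theta_j/2$. Form a sample of size $n$ in which $z_j$ occurs $n_j\ge n/(2s)$ times. Restricting $\beta$ to the vectors $\pm a_\theta$ and using Khintchine's inequality $\E|\sum_{i\le t}\sigma_i|\ge\sqrt{t/2}$ \cite{Szarek}, we get
\[
\mathcal{R}_n^*\ge\frac1n\sum_{j=1}^s\sqrt{\frac{n_j}2}\ge\frac12\sqrt{\frac sn}.
\]
It remains to insert $k\ge\max\{1,c\rho(\M)/\ln(em)\}$ from Corollary \ref{cor:kernel}.
\end{proof}

\section{Extension to Non-Euclidean Components}\label{sec:type}

The Euclidean form of the components enters the proof of Theorem \ref{thm:main} in only one inequality. Replace the maps $x\mapsto\|Mx\|$ by at most countably many seminorms $\|\cdot\|_j$ whose supremum $\|\cdot\|_*$ is a continuous norm on $H$. Call $a$ an atom of component $j$ if $|\ip{a}{x}|\le\|x\|_j$ for all $x$, and define $k_\eps$, $\rho(X)$ and $\Delta(X)$ as before. Assume that for some $\kappa\ge1$, all $j$ and all finite sequences $(x_i)$,
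\begin{equation}\label{eq:kappa}
\E\Big\|\sum_i\xi_ix_i\Big\|_j^2\le\kappa\sum_i\|x_i\|_j^2 .
\end{equation}
For $p\ge2$ this holds with $\kappa=p-1$ for seminorms of the form $(\sum_M\|Mx\|^p)^{1/p}$, by the Gaussian moment bound and the triangle inequality in $\ell_{p/2}$. Infimum convolutions of the $\ell_q$ regularizers in \cite[Section 4]{MP}, with $1<q\le2$, are therefore included.

\begin{theorem}
Under \eqref{eq:kappa}, for $0<\eps\le1/2$ and every finitely valued $X$ with $0<\E\sum_j\|X\|_j^2<\infty$,
\[
k_\eps\ge c\,\eps^4\,\frac{\rho(X)}{\kappa\ln(e\kappa\Delta(X))}.
\]
\end{theorem}

\begin{proof}
By the Hahn--Banach theorem, $\|x\|_j$ is the maximum of $\ip{a}{x}$ over the atoms of component $j$. This supplies the vectors $b_i$ in Lemma \ref{lem:sample}. By \eqref{eq:kappa}, the bound in \eqref{eq:type} becomes $\kappa\tau$, so part (ii) of that lemma holds with $\sqrt{32\kappa d/\rho}$. In the proof of Theorem \ref{thm:main} take $d=\lfloor c_1\delta^2\rho/\kappa\rfloor$, and let $A_l$ be the image under $T^*$ of the atoms of class $l$. The case $d=0$ is again trivial. Otherwise $\rho\Delta/(\delta d)\le2\kappa\Delta/(c_1\delta^3)$, and the remaining steps are unchanged.
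\end{proof}

Some assumption on the components is necessary. On $\R^m$ let $\|x\|_j=\max\{|x_j|,m^{-1/2}\sum_i|x_i|\}$ and let $X$ be a uniformly chosen basis vector. Then $\rho(X)\ge m/2$ and $\Delta(X)\le2$. But all atoms have Euclidean norm at most $1$, and $\|x\|_*\le1$ implies $|x|\le m^{1/4}$. The argument used for Corollary \ref{cor:kernel} gives $k_{1/2}\le4\sqrt m$.

\section{Conclusion and Future Work}\label{sec:conclusion}

Up to an optimal logarithmic factor, the advantage of an infimum convolution regularizer over a single kernel equals the dimension of the largest Lasso it contains. This turns the Lasso lower bound into a lower bound for every family of operators, and shows that \eqref{eq:MP} is sharp whenever the advantage is a power of $m$.

Three questions remain open. We do not know whether $\eps^4$ in Theorem \ref{thm:main} can be replaced by the almost linear dependence of Theorem \ref{thm:dict}. When $\rho(\M)=m^{o(1)}$, Corollary \ref{cor:converse} and \eqref{eq:MP} leave a gap. Finally, our proof does not provide an efficient algorithm. In finite dimensions $\rho(\M)$ is computed by semidefinite programming, and it would be useful to find the Lasso itself in polynomial time.

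\end{document}
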